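# Exact Minimal Width of Neural Networks and Neural ODEs with Many Inputs via Homotopy Groups of Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ODEs and multilayer perceptrons (MLPs) with continuous monotone activation functions need more than $n$ hidden dimensions to approximate all continuous functions of $n$ inputs uniformly on a cube. For $q$ outputs, $n+q$ dimensions suffice for the usual architectures, and it has been open in general whether every output needs a dimension of its own. We prove that it does once the input dimension is large. For every $q$ there is a threshold $n_0(q)$, which our proof does not make explicit, such that the minimal width is exactly $n+q$ for all $n\ge n_0(q)$. This holds for neural ODEs, for ReLU networks, and for MLPs with any fixed monotone non-affine $C^2$ activation function. We show that a smaller width would force homotopy classes to desuspend, and we rule this out with 3-torsion in the unstable homotopy groups of spheres.

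For the same architectures and all $q\le 2n$, we prove the lower bound $n+\lfloor q/2\rfloor+1$. Finally, let $n<q\le2n$ and $(n,q)\ne(2,3)$. For neural ODEs and the $C^2$ activation functions above, the known upper bound $2n+1$ is then attained if and only if $2n-q$ is smaller than the Radon–Hurwitz number of $n+1$.

**Keywords:** neural networks, neural ODEs, minimal width, universal approximation, homotopy groups of spheres

## 1 Introduction

A feed-forward neural network passes its input through a sequence of layers. In a multilayer perceptron (MLP), the input $h_0=x\in\mathbb R^n$ is mapped to the output $h_L\in\mathbb R^q$ by

$$h_l=\widetilde W_l\,\sigma_l(W_lh_{l-1}+b_l)+\tilde b_l,\qquad l\in\{1,\dots,L\},\tag{1.1}$$

where the activation functions $\sigma_l$ act component-wise. The largest number of components of any $\sigma_l$ is the *width* of the network.

A neural ODE [5] replaces the layers by a differential equation. Its input-output map is

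$$\Phi(x)=\widetilde Wh(T)+\tilde b,\qquad \frac{\mathrm dh}{\mathrm dt}=f(t,h),\qquad h(0)=Wx+b\in\mathbb R^m.\tag{1.2}$$

The vector field $f$ is continuous, and continuously differentiable in $h$. The solutions are assumed to exist on $[0,T]$ for all inputs considered. The width is now the dimension $m$ of the phase space. Architectures of width larger than $n$ are called augmented [7].

Depth cannot compensate for a lack of width. Kuehn and Kuntz [18] explain this geometrically. They show that non-augmented scalar MLPs and neural ODEs with full rank weights have no critical points, and so cannot approximate a function with an interior strict minimum. Further obstructions for narrow networks appear in [15, 19, 23]. For neural ODEs with one output, one additional dimension removes every obstruction [18, Section 4.4]. For several outputs, however, applying this analysis to each component still gives only the lower bound $n+1$. This leaves open whether different outputs can share an augmented dimension.

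The same gap is present in the literature on minimal width. Hanin and Sellke [10] place the minimal width of ReLU networks for uniform approximation between $n+1$ and $n+q$. Kidger and Lyons [16] obtain the upper bound $n+q+2$ for general activation functions. In $L^p$ norms with $p<\infty$ on a cube, the answer for ReLU and leaky ReLU is $\max\{n,q,2\}$ [4, 17].

The uniform norm is more restrictive: width $q$ is insufficient for $n<q\le2n$ [17, 22]. Li, Duan, Ji and Cai [20] and Hwang [13] reduce the leaky ReLU case to a question about projections of embeddings. This question also enters the width bounds for residual networks [27]. Hwang obtains the upper bound $\max\{2n+1,q\}$ and the value $4$ for $n=q=2$. In [14], working in the $W^{1,\infty}$ norm, he uses the Borsuk–Ulam theorem to find the exact width for further special pairs, including $(8,8)$ and $(16,8)$. Outside special families of pairs, the best lower bound we know of for $q\le 2n$ is $\max\{n,q\}+1$.

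In this work, we close the gap for every $q$ and all but finitely many $n$. The minimal width is then $n+q$ for neural ODEs, for ReLU networks, and for MLPs with a monotone non-affine $C^2$ activation function.

The idea is that a level set of the target map represents a homotopy class. In a network of width $n+q-1$, each level set of the output lies in an $(n-1)$-dimensional affine subspace of the last hidden layer. This forces a suspension of the class to come from one dimension lower. Thompson's computation of periodic homotopy groups [25] provides classes for which this is impossible, in every sufficiently large dimension.

We also prove that the known upper bounds are often not attained when $q>n$. The arguments for this range use double points, following Haefliger [9]. Akhmetiev [2] and Melikhov [21] applied such arguments to approximation by embeddings in $\mathbb R^{2n}$, and the exceptional dimensions $1,3,7$ already occur in their work. The Borsuk–Ulam argument of Section 5.1 is a variant of the idea in [14], and individual cases of Section 5 overlap with that paper.

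Section 2 states the results. Section 3 reduces both network classes to one embedding problem. Section 4 treats large input dimensions, and Section 5 analyzes double points. The appendices contain the results we use from differential topology and homotopy theory.

## 2 Overview and Results

### 2.1 Universal Approximation and Embeddings

Let $n,q\ge1$ and $\mathcal X=[-2,2]^n$. We call an architecture *universal* if its input-output maps are dense in $C^0(\mathcal X,\mathbb R^q)$ for the supremum norm. The depth of an MLP is not restricted. By scaling and Tietze's theorem, universality is equivalent to density on every compact subset of $\mathbb R^n$.

An *embedding* of $\mathcal X$ is a smooth injective map whose Jacobian is injective everywhere. For $m\geq q$, let $P:\mathbb R^m\to\mathbb R^q$ be the projection onto the first $q$ coordinates.

**Definition 2.1 (Embedding Width [13]).** The number $w(n,q)$ is the smallest $m\ge q$ such that the maps $P\circ g$, with $g:\mathcal X\to\mathbb R^m$ an embedding, are dense in $C^0(\mathcal X,\mathbb R^q)$.

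Appending zero coordinates shows that density then holds for every larger $m$. The next theorem connects this number with networks. Statements of this kind are proven in [13, 14, 20], and Section 3 gives a proof in the form needed here.

**Theorem 2.2 (Reduction to Embeddings).**

(a) *Suppose that the neural ODEs of width at most $m$ are universal, or that the MLPs of width at most $m$ with arbitrary continuous monotone activation functions are universal. Then $m\ge w(n,q)$.*

(b) *Neural ODEs of width $w(n,q)$ with smooth vector fields are universal. So are MLPs of this width with any fixed non-affine activation function $\sigma\in C^2(\mathbb R,\mathbb R)$.*

We also record the elementary bounds.

**Lemma 2.3.** *We have $w(n,q)\le w(n,q+1)\le w(n,q)+1$ and*

$$w(n,q)\le\min\{n+q,\max\{2n+1,q\}\}.\tag{2.1}$$

*In particular, $w(n,q')=n+q'$ implies $w(n,q)=n+q$ for all $q\le q'$.*

*Proof.* For the first inequality, append a zero component to the target. For the second, approximate the first $q$ components by $P\circ g$, and insert a smooth approximation of the last component as a new coordinate of $g$. The graph of a smooth map is an embedding into $\mathbb R^{q+n}$. For $m\ge2n+1$, embeddings are dense in $C^0(\mathcal X,\mathbb R^m)$ by Whitney's theorem [12]. ∎

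### 2.2 Classification of the Minimal Width

Our main theorem determines the width for every fixed number of outputs, up to finitely many input dimensions.

**Theorem 2.4 (Large Input Dimension).** *For every $q\ge1$ there exists $n_0(q)$ such that*

$$w(n,q)=n+q\qquad\text{for all }n\ge n_0(q).$$

The proof gives no explicit value of $n_0(q)$. The two remaining theorems have explicit hypotheses. If $N$ is an odd multiple of $2^{4b+c}$ with $0\le c\le3$, its *Radon–Hurwitz number* is $\rho(N)=8b+2^c$.

**Theorem 2.5 (Explicit Lower Bounds).**

(a) *If $q\le2n$, then $w(n,q)\ge n+\lfloor q/2\rfloor+1$.*

(b) *If $q\le\rho(\lceil n/2\rceil)+1$, then $w(n,q)=n+q$. In particular, $w(n,2)=n+2$ for every $n$.*

**Theorem 2.6 (More Outputs than Inputs).** *Let $n<q\le2n$ and $(n,q)\ne(2,3)$. Then $w(n,q)=2n+1$ if $2n-q<\rho(n+1)$, and $w(n,q)\le2n$ otherwise.*

| Range | Width $w(n,q)$ | Reference |
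|---|---|---|
| $n\ge n_0(q)$ | $n+q$ | Theorem 2.4 |
| $q\le\rho(\lceil n/2\rceil)+1$ | $n+q$ | Theorem 2.5(b) |
| $q\le 2n$ | at least $n+\lfloor q/2\rfloor+1$ | Theorem 2.5(a) |
| $n<q\le2n$, $\ 2n-q<\rho(n+1)$ | $2n+1$ | Theorem 2.6 |
| $n<q\le2n$, $\ 2n-q\ge\rho(n+1)$, $\ (n,q)\neq(2,3)$ | at most $2n$ | Theorem 2.6 |
| $q>2n$ | $q$ | known, see (2.1) |

*Table 1: Values of and bounds for the embedding width.*

#### Implications for the Architectures

**Neural ODEs:** The smallest universal phase space has dimension $w(n,q)$. The lower bounds also hold for every parameterized class of vector fields. For $n\ge n_0(q)$, one augmented dimension per output is necessary and sufficient.

**Multilayer Perceptrons:** The minimal width equals $w(n,q)$ for every monotone non-affine $C^2$ activation function, such as tanh, sigmoid and soft-plus. For ReLU, Theorem 2.2(a) and [10] place it between $w(n,q)$ and $n+q$. Hence the upper bound of Hanin and Sellke is exact in the ranges of Theorems 2.4 and 2.5(b).

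**Example 2.7.** Since $\rho(1536)=18$, networks with $3072$ inputs and $10$ outputs have minimal width exactly $3082$ in all these classes. Treating the outputs separately gives only the lower bound $3073$.

**Corollary 2.8.** *Let $n\ne2$. Equality holds in (2.1) for all $q$ if and only if $n\in\{1,3,7\}$.*

*Proof.* By Lemma 2.3, equality for all $q$ is equivalent to $w(n,n+1)=2n+1$. By Theorem 2.6, this means $\rho(n+1)\ge n$, which holds exactly for $n+1\in\{2,4,8\}$. ∎

## 3 Multilayer Perceptrons and Neural ODEs

This section proves Theorem 2.2. We use that $w(n,q)>n$. This follows from Lemma 2.3 and Example 5.2, neither of which involves networks.

### 3.1 Necessary Width

*Proof of Theorem 2.2(a).* The image of a network of width at most $m$ lies in an affine subspace of dimension at most $m$. Approximating a target with $q+1$ affinely independent values therefore requires $m\ge q$.

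Add inactive coordinates to reach the width $m'=\max\{m,n\}$ in all activated layers, or in the phase space. We claim that every such network is a uniform limit of maps $P\circ g$ with embeddings $g:\mathcal X\to\mathbb R^{m'}$.

For a neural ODE, the time-$T$ map is defined on an open set. It is injective and $C^1$, with invertible Jacobian [18, Section 4.2]. After a small perturbation, $W$ is injective and $\widetilde W$ is surjective. The output layer is then $P$ composed with an invertible affine map. Thus $\Phi=P\circ g$ for a $C^1$ embedding $g$, which can be approximated by smooth embeddings.

For an MLP, mollify each activation function and add a small linear term, so that its derivative has no zeros. Regard each product $W_{l+1}\widetilde W_l$ as one square matrix, and perturb all matrices to full rank. These changes are uniformly small on $\mathcal X$, and the resulting network again has the form $P\circ g$.

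The claim gives $m'\ge w(n,q)>n$. Hence $m=m'\geq w(n,q)$. ∎

### 3.2 Sufficient Width

We first show that flows can be approximated without additional width.

**Lemma 3.1.** *Let $m\ge2$ and let $\sigma\in C^2(\mathbb R,\mathbb R)$ be non-affine. The time-one map of a smooth, compactly supported, time-dependent vector field on $\mathbb R^m$ is a locally uniform limit of MLPs of width $m$ with activation function $\sigma$.*

*Proof.* Call a map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ *approximable* if it is a uniform limit of such MLPs on every compact subset. This property is preserved by composition and by locally uniform limits.

Choose $t_0$ with $\sigma'(t_0)\ne0$ and $\sigma''(t_0)\ne0$. For some $c\ne0$, we have locally uniformly

$$\tau_\varepsilon(s):=\frac{\sigma(t_0+\varepsilon s)-\sigma(t_0)}{\varepsilon\sigma'(t_0)}=s+\varepsilon cs^2+o(\varepsilon).$$

In particular, affine maps are approximable.

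Let $\mathcal L$ be the set of polynomial vector fields all of whose flow maps are approximable on their domains. The product formulas for the flow of a sum and of a commutator show that $\mathcal L$ is a Lie algebra. It contains the affine fields and is invariant under linear changes of coordinates.

Applying $\tau_\varepsilon$ to the first coordinate and $\tau_{\varepsilon^2}$ to the others gives a layer $x\mapsto x+\varepsilon c\,x_1^2e_1+o(\varepsilon)$. For $\varepsilon=t/(cN)$, its $N$-th iterate converges to the time-$t$ map of $x_1^2e_1$, as in Euler's method. Hence $x_1^2e_1\in\mathcal L$.

If $x_1^ke_1\in\mathcal L$, then $\ell(x)^kv\in\mathcal L$ for every linear form $\ell$ and every vector $v$ with $\ell(v)=1$. These fields span all homogeneous fields of degree $k$. So $\mathcal L$ contains all quadratic fields. The identities

$$[x_1^2e_2,\,x_1x_2e_1]+2[x_1^2e_1,\,x_1x_2e_2]=x_1^3e_1,\qquad[x_1^2e_1,\,x_1^ke_1]=(k-2)x_1^{k+1}e_1$$

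now show that $\mathcal L$ contains all polynomial fields. To finish, freeze the given field on short time intervals and approximate it by polynomial fields on a large ball. ∎

*Proof of Theorem 2.2(b).* Let $m=w(n,q)\ge2$ and let $g:\mathcal X\to\mathbb R^m$ be an embedding. The maps

$$g_t(x)=g(0)+\frac{g(tx)-g(0)}t,\qquad g_0(x)=g(0)+Dg(0)x,$$

form a smooth isotopy from an affine map to $g$. By isotopy extension [12], $g=\varphi\circ g_0$, where $\varphi$ is the time-one map of a vector field as in Lemma 3.1. Thus $P\circ g$ is a neural ODE of width $m$, and by that lemma a uniform limit of MLPs of width $m$. ∎

## 4 Large Input Dimensions

### 4.1 Desuspension of Level Sets

Let $D^j$ be the closed unit ball in $\mathbb R^j$. In this section, we regard $S^j$ as $\mathbb R^j$ with all points of norm at least one identified to the base point $*$. We write $[y]$ for the class of $y$.

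For a based space $Y$, let $\Sigma^jY=S^j\wedge Y$. Elements of $\pi_n(Y)$ are represented by maps $\alpha:\mathbb R^n\to Y$ that equal $*$ outside a compact set. The $j$-fold suspension $E^j\alpha\in\pi_{n+j}(\Sigma^jY)$ is represented by $(v,x)\mapsto[v]\wedge\alpha(x)$.

In Pontryagin's description of homotopy classes, a framed level set lying in an affine subspace represents a suspension. The next lemma adapts this principle to uniform approximation.

**Lemma 4.1 (Desuspension).** *Let $n,q\ge2$ and $w(n,q)\le n+q-1$. For every finite based CW complex $Y$,*

$$E^{q-1}\pi_n(\Sigma^qY)\subset E^q\pi_{n-1}(\Sigma^{q-1}Y).$$

*Proof.* Let $\alpha:\mathbb R^n\to\Sigma^qY$ be supported in the interior of $\mathcal X$. We first turn $\alpha$ into a target map.

On the open set where $\alpha\ne*$, write $\alpha=[\psi]\wedge u$ with continuous maps $\psi$ and $u$, where $|\psi|<1$. Choose an open neighborhood $N$ of $*$ in $Y$ and a based map $r:Y\to Y$ that is homotopic to the identity and constant on $\overline N$. The set

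$$C=\{x:\ \alpha(x)\ne*,\ |\psi(x)|\le1/2,\ u(x)\notin N\}$$

is compact. Extend $6\psi|_C$ to a continuous map $\Psi:\mathcal X\to\mathbb R^q$. Then

$$|\Psi(x)|=3\quad\text{or}\quad r(u(x))=*\qquad\text{for every }x\in\partial C.\tag{4.1}$$

Consider the map equal to $[\Psi]\wedge r(u)$ on $C$ and to $*$ elsewhere. It arises from $\alpha$ by composition with $[y]\wedge\eta\mapsto[6y]\wedge r(\eta)$, so it also represents $\alpha$.

By assumption, there is an embedding $g:\mathcal X\to\mathbb R^q\times\mathbb R^{n-1}$ with $|Pg-\Psi|<1$. Its normal bundle is trivial because $\mathcal X$ is contractible. A thin tubular neighborhood therefore gives an embedding

$$G:D^{q-1}\times\mathcal X\to\mathbb R^q\times\mathbb R^{n-1},\qquad|PG(v,x)-\Psi(x)|<1.\tag{4.2}$$

Define

$$\Lambda(v,x)=[v]\wedge[PG(v,x)]\wedge r(u(x))\quad\text{on }D^{q-1}\times C,$$

and $\Lambda=*$ elsewhere. By (4.1) and (4.2), the straight-line homotopy from $\Psi$ to $PG$ keeps the value $*$ on the boundary of $D^{q-1}\times C$. Hence $\Lambda$ represents $E^{q-1}\alpha$. Since $G$ embeds a disc in a space of the same dimension, the map $\Lambda\circ G^{-1}$, extended by $*$, represents $\pm E^{q-1}\alpha$.

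For $y\in D^q$ and $z\in\mathbb R^{n-1}$, put

$$\gamma_y(z)=\begin{cases}[v]\wedge r(u(x))&\text{if }(y,z)=G(v,x)\text{ with }(v,x)\in D^{q-1}\times C,\\ *&\text{otherwise.}\end{cases}$$

This map has compact support, and it is continuous in $(y,z)$. Indeed, a boundary point of $G(D^{q-1}\times C)$ has $|v|=1$ or $x\in\partial C$. In the second case, $|y|\le1$ and (4.2) give $|\Psi(x)|<2$, so $r(u(x))=*$ by (4.1).

Exchanging the factors $S^{q-1}$ and $S^q$ is a map of degree one. After this exchange,

$$\Lambda\circ G^{-1}(y,z)=[y]\wedge\gamma_y(z).$$

The homotopy $[y]\wedge\gamma_{ty}(z)$, $t\in[0,1]$, connects this map to $E^q\gamma_0$. Therefore $E^{q-1}\alpha=\pm E^q\gamma_0$. ∎

### 4.2 Existence of Obstructions

We need classes that survive many suspensions, and that first appear and finally vanish on precisely known spheres. Let $\nu(a)$ be the exponent of $3$ in $a$.

**Lemma 4.2.** *Fix $e\ge2$ and $k\ge e+1$. For every sufficiently large $a$ with $\nu(a)=e-1$, put $N=2k+4a-1$. Then there exists $\beta\in\pi_N(S^{2k+1})$ such that*

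(a) $E^{2e-2}\beta\notin E^{2e-1}\pi_{N-1}(S^{2k})$,

(b) $E^{2e-1}\beta\ne0$ *and* $E^{2e}\beta=0$.

The lemma is derived from Thompson's theorem in Appendix B. Property (a) will handle odd input dimensions, and property (b) even ones.

*Proof of Theorem 2.4.* Choose $e\ge2$ with $2e-1\ge q$. Let $k$ run through the finite set $\{e+1,\dots,e+2\cdot3^e\}$, and let $a\equiv3^{e-1}\pmod{3^e}$. The numbers $2k$ cover all even residues modulo $4\cdot3^e$. Consequently, every sufficiently large odd number has the form $N=2k+4a-1$ with $a$ large enough for Lemma 4.2. Let $\beta$ be the class given by that lemma.

*Odd dimensions.* Put $n=N$, $q'=2e-1$ and $Y=S^{2k+2-2e}$, so that $\Sigma^{q'}Y=S^{2k+1}$. By Lemma 4.2(a), the inclusion of Lemma 4.1 fails for $\beta$. Thus $w(n,q')=n+q'$.

*Even dimensions.* Put $n=N+1+2e$, $q'=2e$ and $Y=S^{2k+1}\cup_\beta D^{N+1}$. The top cell of $\Sigma^{q'}Y$ has dimension $n$. It is attached trivially, since $E^{2e}\beta=0$. Hence some $\alpha\in\pi_n(\Sigma^{q'}Y)$ represents a generator of $H_n(\Sigma^{q'}Y;\mathbb Z)$.

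Suppose that $w(n,q')<n+q'$. By Lemma 4.1 and the suspension isomorphism in homology, a generator of $H_{n-1}(\Sigma^{q'-1}Y;\mathbb Z)$ is also represented by a sphere. By the relative Hurewicz theorem, this sphere maps to a generator of

$$\pi_{n-1}(\Sigma^{q'-1}Y,\,S^{2k+q'})\cong\mathbb Z.$$

By exactness, the boundary of this generator vanishes. That boundary is the attaching map $\pm E^{2e-1}\beta$, which contradicts Lemma 4.2(b). So again $w(n,q')=n+q'$.

The two cases cover all sufficiently large $n$, and $q'\ge q$ in both. Lemma 2.3 gives $w(n,q)=n+q$. ∎

## 5 Double Points

### 5.1 Existence of Double Points

For $0\le k\le n-1$, let $S^k\subset\mathcal X$ now denote the unit sphere in the first $k+1$ coordinates. A condition on critical points guarantees that certain coincidences of output values cannot be removed.

**Lemma 5.1.** *Let $\Psi\in C^0(\mathcal X,\mathbb R^q)$ be $C^1$ near $S^k$, with $\Psi(x)=\Psi(-x)$ on $S^k$. Assume that for all $x\in S^k$ and $\xi\in\mathbb R^q\setminus\{0\}$, the points $x$ and $-x$ are not both critical points of $\xi^\top\Psi$. Then $w(n,q)\ge q+k+1$.*

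*Proof.* Put $p(x,\xi)=x+D\Psi(x)^\top\xi$. Uniformly in $x\in S^k$,

$$\xi^\top\big(\Psi(p(x,\xi))-\Psi(p(-x,-\xi))\big)=|D\Psi(x)^\top\xi|^2+|D\Psi(-x)^\top\xi|^2+o(|\xi|^2).$$

Choose $\delta>0$ such that this expression is positive for $|\xi|=\delta$, and such that $|p(x,\xi)-x|<1$ for $|\xi|\le\delta$.

Suppose that $g:\mathcal X\to\mathbb R^{q+k}$ is an embedding with $Pg$ sufficiently close to $\Psi$. Then

$$H(x,\xi)=g(p(x,\xi))-g(p(-x,-\xi))$$

is an odd map without zeros on $S^k\times\delta D^q$. It satisfies $\xi^\top PH>0$ for $|\xi|=\delta$. Extend it by

$$H(tx,\xi)=tH(x,\xi)+(1-t)(\xi,0),\qquad t\in[0,1],\quad|\xi|=\delta.$$

The result is an odd map without zeros from the sphere $\partial(D^{k+1}\times\delta D^q)\cong S^{k+q}$ to $\mathbb R^{k+q}$. This contradicts the Borsuk–Ulam theorem. ∎

**Example 5.2.** For $q=1$, $k=n-1$ and $\Psi(x)=|x|^2$, the lemma gives $w(n,1)\ge n+1$. This is the target used in [18, Section 2.2].

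For several outputs, we construct targets from spaces of matrices.

**Lemma 5.3.** *Let $0\le k\le n-1$, and let $c\mapsto H_c\in\mathbb R^{(n+1)\times(k+1)}$ be linear in $c\in\mathbb R^\kappa$. Assume that $H_c$ is injective for $c\ne0$ and that its first $k+1$ rows form a symmetric matrix. Then $w(n,q)\ge q+k+1$ for all $q\le\kappa+n-k-1$.*

*Proof.* Split $H_c$ into the symmetric block $S_c$, the next row $a_c^\top$, and the remaining rows $C_c$. Write $x=(u,z)\in\mathbb R^{k+1}\times\mathbb R^{n-k-1}$ and $\xi=(c,b)\in\mathbb R^\kappa\times\mathbb R^{n-k-1}$. Define a polynomial map $\Psi$ by

$$\xi^\top\Psi(u,z)=\tfrac12u^\top S_cu+\tfrac12(|u|^2-1)\,a_c^\top u+z^\top(b+C_cu).$$

It is even on $S^k$. For $|u|=1$, the gradient of $\xi^\top\Psi$ at $(\pm u,0)$ is

$$\big(\pm S_cu+(a_c^\top u)u,\ \ b\pm C_cu\big).$$

If both gradients vanish, then $b=0$ and $H_cu=0$, so $\xi=0$. Thus Lemma 5.1 applies to $\Psi$, and also to any $q$ of its components. ∎

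*Proof of Theorem 2.5.* For (a), let $r=\lceil q/2\rceil$ and $k=n-r$. For $c=(c_0,\dots,c_r)$, put

$$[H_c]_{ij}=c_{i+j-k},\qquad0\le i\le n,\quad0\le j\le k,$$

where $c_l=0$ for $l\notin\{0,\dots,r\}$. The top square block is symmetric. The vector $H_cu$ lists the coefficients of the polynomial $(\sum_lc_lt^l)(\sum_ju_jt^{k-j})$, so $H_c$ is injective for $c\ne0$. Since $(r+1)+n-k-1=2r\ge q$, Lemma 5.3 gives

$$w(n,q)\ge q+n-r+1=n+\lfloor q/2\rfloor+1.$$

For (b), let $N=\lceil n/2\rceil$ and take the matrices $A_y$, $y\in\mathbb R^{\rho(N)}$, of Theorem A.2(a). The symmetric matrix

$$\begin{pmatrix}c_0\,\mathrm{Id}_N&A_y^\top\\A_y&-c_0\,\mathrm{Id}_N\end{pmatrix}$$

has square $(c_0^2+|y|^2)\,\mathrm{Id}_{2N}$. Append a zero row if $n=2N$, and delete the last column if $n=2N-1$. Lemma 5.3 now applies with $k=n-1$ and $\kappa=\rho(N)+1$. ∎

### 5.2 Removal of Double Points

When the Radon–Hurwitz condition fails, all double points can be separated with one dimension less than Whitney's theorem requires. We write $\epsilon$ for the trivial line bundle and $jL$ for the sum of $j$ copies of a bundle $L$.

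**Proposition 5.4.** *If $q\ge n+2$ and $2n-q\ge\rho(n+1)$, then $w(n,q)\le2n$.*

*Proof.* Put $d=2n-q\ge1$ and $a=q-n\ge2$. Regard $\mathcal X$ as a subset of a torus $\mathbb T^n$, and extend the target map continuously. By Theorem A.1, the extension can be approximated by an immersion $F:\mathbb T^n\to\mathbb R^q$ with normal crossings. It suffices to find a smooth map $h:\mathbb T^n\to\mathbb R^d$ for which $(F,h)$ is injective.

*Step 1: The double point manifold.* The set

$$\widetilde\Delta=\{(x,y):x\ne y,\ F(x)=F(y)\}$$

is a closed $d$-manifold. Let $\Delta$ be its quotient by the exchange of $x$ and $y$, and let $L$ be the line bundle of this double cover. Sections of $jL$ correspond to odd maps $\widetilde\Delta\to\mathbb R^j$.

The map $F(x)-F(y)$ is odd and has $0$ as a regular value off the diagonal. The exchange swaps the two summands of the trivial tangent bundle of $\mathbb T^n\times\mathbb T^n$. Therefore $T\Delta\oplus qL\cong nL\oplus n\epsilon$, and the stable normal bundle of $\Delta$ is $aL$.

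*Step 2: The bundle $dL$ has a section without zeros.* Consider a component $\Delta_0$, and suppose that the Stiefel–Whitney class $w_1(L)^d$ is non-zero on it. Then the classifying map $\Delta_0\to\mathbb{RP}^d$ has degree one modulo two. The Thom space of $a$ copies of the tautological bundle over $\mathbb{RP}^d$ is $\mathbb{RP}^n/\mathbb{RP}^{a-1}$. For large $j$, the Pontryagin–Thom construction thus gives a map

$$S^{n+j}\to\Sigma^j(\mathbb{RP}^n/\mathbb{RP}^{a-1})$$

of odd degree on the top cell. In particular, $n$ is odd. The covering $S^n\to\mathbb{RP}^n$ then gives a map of degree two, and an integer combination of the two maps has degree one. Theorem A.2(b) implies $d<\rho(n+1)$, contrary to the assumption. So $w_1(L)^d=0$.

The only obstruction to a nowhere vanishing section of $dL$ over $\Delta_0$ is the twisted Euler class. By Poincaré duality, it lies in a group isomorphic to $\mathbb Z$ or $\mathbb Z/2$. It is annihilated by $2$, because it vanishes on the double cover. In the first case it is therefore zero. In the second case it is detected by its reduction modulo two, which is $w_1(L)^d=0$. Hence there is a smooth odd map $s:\widetilde\Delta\to\mathbb R^d\setminus\{0\}$.

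*Step 3: Construction of $h$.* Let $\Gamma\subset\widetilde\Delta$ consist of the pairs for which $F(x)$ has a third preimage. It is the image of the compact manifold of ordered triple points, whose dimension is $3n-2q\le d-2$.

Embed $\mathbb T^n$ in a Euclidean space, and put $h_0(x)=Ax$ and $s_0(x,y)=h_0(x)-h_0(y)$ for a matrix $A$ with $d$ rows. For $t<1$, the expression $(1-t)s_0+ts$ is a submersion in $A$. Triple points and $t$ together have fewer than $d$ parameters. By Sard's theorem, we can therefore choose $A$ such that

$$(1-t)s_0+ts\ne0\quad\text{on }\Gamma\text{ for all }t\in[0,1].$$

This remains true on a symmetric neighborhood of $\Gamma$. Choose a symmetric continuous function $\chi:\widetilde\Delta\to[0,1]$ that is zero on $\Gamma$ and one outside this neighborhood. Then $s_1=s_0+\chi\,(s-s_0)$ has no zeros.

Two different pairs with the same first entry both belong to $\Gamma$. Consequently,

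$$h_1(x)=\tfrac12\chi(x,y)\big(s(x,y)-s_0(x,y)\big)$$

is a well-defined continuous function on the compact set of first entries of $\widetilde\Delta$. Extend it to $\mathbb T^n$ and put $h=h_0+h_1$. For $(x,y)\in\widetilde\Delta$, we get $h(x)-h(y)=s_1(x,y)\ne0$. By compactness, these differences stay non-zero for a close smooth approximation of $h$. ∎

*Proof of Theorem 2.6.* Put $k=2n-q$, so that $0\le k\le n-1$.

Assume first that $k<\rho(n+1)$. Let $L$ be the tautological bundle over $\mathbb{RP}^k$. Theorem A.2(a) gives an odd map from $S^k$ to the invertible matrices of size $n+1$, so $(n+1)L$ is trivial. Since $T\mathbb{RP}^k\oplus\epsilon\cong(k+1)L$, we obtain

$$T\mathbb{RP}^k\oplus(n-k)(\epsilon\oplus L)\cong(n+1)L\oplus(n-k-1)\epsilon\cong q\epsilon.$$

By Theorem A.1, there is an immersion $\iota:\mathbb{RP}^k\to\mathbb R^q$ with normal bundle $(n-k)(\epsilon\oplus L)$. We regard $\iota$ as an even map on $S^k$. Its normal spaces are spanned by the columns of an even map $B_+$ and an odd map $B_-$ from $S^k$ to $\mathbb R^{q\times(n-k)}$.

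In tubular coordinates $(u,v)\in S^k\times\mathbb R^{n-k}$ near $S^k\subset\mathcal X$, put

$$\Psi(u,v)=\iota(u)+(B_+(u)+B_-(u))v,$$

and extend this map continuously to $\mathcal X$. The images of $D\Psi$ at $(u,0)$ and $(-u,0)$ together span $\mathbb R^q$. Lemma 5.1 gives $w(n,q)\ge q+k+1=2n+1$, and (2.1) gives equality.

Assume now that $k\ge\rho(n+1)$. For $q\ge n+2$, apply Proposition 5.4. For $q=n+1$, the hypotheses exclude $n\in\{1,2,3,7\}$. All other $n$ satisfy $n-2\ge\rho(n+1)$, so $w(n,n+1)\le w(n,n+2)\le2n$ by Lemma 2.3 and Proposition 5.4. ∎

## 6 Conclusion and Outlook

We studied how much augmentation is needed for the uniform approximation of maps with several outputs. For fixed $q$ and all sufficiently large $n$, the minimal width is $n+q$ for neural ODEs, ReLU networks, and MLPs with a monotone non-affine $C^2$ activation function. In this range, no depth and no choice of vector field allows the outputs to share an augmented dimension. For $n<q\le 2n$, apart from $(2,3)$, the power of two dividing $n+1$ decides whether $w(n,q)$ reaches the upper bound $2n+1$.

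We have not determined $w(n,q)$ for all pairs. The threshold $n_0(q)$ comes from a direct limit and is not explicit, and it would be valuable to know whether it can be taken linear in $q$. Theorem 2.6 leaves out the pair $(2,3)$. In general it also does not say how far below $2n+1$ the width lies. By Theorem 2.5(a), more than $q/2$ augmented dimensions are needed whenever $q\le2n$.

## References

[1] J. F. Adams. Vector fields on spheres. *Ann. of Math.* 75 (1962), 603–632.

[2] P. M. Akhmetiev. On isotopic and discrete realizations of maps of an $n$-dimensional sphere in Euclidean space. *Sb. Math.* 187 (1996).

[3] M. F. Atiyah. Thom complexes. *Proc. London Math. Soc.* 11 (1961), 291–310.

[4] Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.

[5] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

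[6] D. M. Davis. Computing $v_1$-periodic homotopy groups of spheres and some compact Lie groups. In *Handbook of Algebraic Topology*, North-Holland, 1995.

[7] E. Dupont, A. Doucet, Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.

[8] M. Golubitsky, V. Guillemin. *Stable Mappings and Their Singularities.* Springer, 1973.

[9] A. Haefliger. Plongements différentiables dans le domaine stable. *Comment. Math. Helv.* 37 (1962/63), 155–176.

[10] B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[11] M. W. Hirsch. Immersions of manifolds. *Trans. Amer. Math. Soc.* 93 (1959), 242–276.

[12] M. W. Hirsch. *Differential Topology.* Springer, 1976.

[13] G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873.

[14] G. Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. *NeurIPS*, 2025.

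[15] J. Johnson. Deep, skinny neural networks are not universal approximators. arXiv:1810.00393.

[16] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

[17] N. Kim, C. Min, S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.

[18] C. Kuehn, S.-V. Kuntz. Analysis of the geometric structure of neural networks and neural ODEs via Morse functions. *Adv. Comput. Math.*, doi:10.1007/s10444-025-10273-5.

[19] C. Kuehn, S.-V. Kuntz, T. Wöhrer. Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591.

[20] L. Li, Y. Duan, G. Ji, Y. Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. *ICML*, 2023.

[21] S. A. Melikhov. Sphere eversions and realization of mappings. *Proc. Steklov Inst. Math.* 247 (2004).

[22] S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

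[23] J. Ren, L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856.

[24] J.-P. Serre. Groupes d'homotopie et classes de groupes abéliens. *Ann. of Math.* 58 (1953), 258–294.

[25] R. D. Thompson. The $v_1$-periodic homotopy groups of an unstable sphere at odd primes. *Trans. Amer. Math. Soc.* 319 (1990), 535–559.

[26] H. Toda. On the double suspension $E^2$. *J. Inst. Polytech. Osaka City Univ.* 7 (1956), 103–145.

[27] Q. Zhou, X. Zhou, X.-S. Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597.

## Appendix A: Results from Differential Topology

Section 5 uses the following two classical theorems.

**Theorem A.1 ([8, 11]).** *Let $M$ be a closed manifold of dimension less than $q$. Every injective bundle map $TM\to M\times\mathbb R^q$ is homotopic, through such maps, to the differential of an immersion. The immersion can be chosen with normal crossings and uniformly close to any given continuous map $M\to\mathbb R^q$.*

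**Theorem A.2 ([1, 3]).**

(a) *There is a linear map $y\mapsto A_y$ from $\mathbb R^{\rho(N)}$ to $\mathbb R^{N\times N}$ with $A_y^\top A_y=|y|^2\,\mathrm{Id}_N$.*

(b) *Let $1\le a\le n$. If, for some $j$, a map $S^{n+j}\to\Sigma^j(\mathbb{RP}^n/\mathbb{RP}^{a-1})$ has degree one on the top cell, then $n-a<\rho(n+1)$.*

Part (a) is the construction of Radon and Hurwitz. Part (b) is Adams' vector field theorem in the form given by Atiyah duality.

## Appendix B: Results from Homotopy Theory

This appendix states the results behind Lemma 4.2 and then proves that lemma.

**Theorem B.1 ([24, 26]).** *For fixed $t$, the groups $\pi_i(S^t)$ are finite for all large $i$. Moreover, for $k\ge1$:*

(a) *One power of $3$ annihilates the 3-torsion of all groups $\pi_i(S^{2k+1})$.*

(b) *After localization at $3$, the suspension $\pi_i(S^{2k-1})\to\pi_{i+1}(S^{2k})$ is injective, and $E\pi_{i+1}(S^{2k})=E^2\pi_i(S^{2k-1})$.*

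We recall the $v_1$-periodic homotopy groups at the prime $3$, following [6]. Let $M_r^i=S^{i-1}\cup_{3^r}D^i$ be a Moore space. For each $r$ there are a period $p_r$ and Adams maps $M_r^{i+p_r}\to M_r^i$, defined for all large $i$. Composition with these maps defines

$$V_i(X;r)=\varinjlim_l\,[M_r^{i+1+lp_r},X].$$

This group depends only on $i$ modulo $p_r$.

There are maps $M_{r+1}^i\to M_r^i$ of degree $1$ on the bottom cell and degree $3$ on the top cell. They are compatible with iterates of the Adams maps, and one sets

$$V_i(X)=v_1^{-1}\pi_i(X)=\varinjlim_rV_i(X;r).$$

These groups are natural in $X$ and satisfy $V_i(\Omega X)=V_{i+1}(X)$. They fit into natural exact sequences

$$0\to V_{i+1}(X)/3^r\to V_i(X;r)\to\{y\in V_i(X):3^ry=0\}\to0.\tag{B.1}$$

Passing from $r$ to $r+1$ acts as multiplication by $3$ on the left term and as inclusion on the right term.

**Theorem B.2 (Thompson [25], see also [6]).** *For $k\ge1$, all groups $V_i(S^{2k+1})$ are finite and annihilated by $3^k$. For $a\ge1$,*

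$$V_{2k+1+(4a-2)}(S^{2k+1})\cong\mathbb Z/3^{\min\{k,\,1+\nu(a)\}}.$$

*The double suspension maps a generator of this group to three times a generator of the corresponding group for $S^{2k+3}$.*

In Thompson's description, this group is the cokernel of $3^{1+\nu(a)}$ on $\mathbb Z/3^k$. The double suspension is induced by the injection $\mathbb Z/3^k\to\mathbb Z/3^{k+1}$, which accounts for the last assertion.

*Proof of Lemma 4.2.* For $-1\le j\le e$, put $X_j=\Omega^{2j+2}S^{2k+1+2j}$. The double suspension gives maps $X_j\to X_{j+1}$. With $i=N-2$, we have $\pi_i(X_0)=\pi_N(S^{2k+1})$.

By Theorem B.2, every $V_i(X_j)$ is cyclic of order $3^e$. Each map $V_i(X_j)\to V_i(X_{j+1})$ is multiplication by $3$, up to a unit. Choose $r$, independently of $a$, such that $3^r$ annihilates all groups $V_*(X_j)$ and the 3-torsion of all groups $\pi_*(X_j)$.

We first compare ordinary and periodic groups for large $i$. A 3-torsion element $x\in\pi_i(X_j)$ extends over $M_{2r}^{i+1}$. Two extensions differ by an element of $\pi_{i+1}(X_j)/3^{2r}$. This quotient of a finite group is annihilated by $3^r$, so the two extensions agree on $M_{3r}^{i+1}$. Hence $x$ determines a class $\ell(x)\in V_i(X_j)$. The assignment $\ell$ commutes with the maps $X_j\to X_{j+1}$, and $\ell(0)=0$.

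Let $y$ generate $V_i(X_0)$. Its image in $V_i(X_e)$ is zero. Using (B.1), lift $y$ to $V_i(X_0;r)$, and let $\tilde y$ be the image of this lift in $V_i(X_0;2r)$. The lift maps into the left term of (B.1) for $X_e$. Therefore $\tilde y$ lies in the kernel of

$$V_i(X_0;2r)\to V_i(X_e;2r).$$

These kernels are finite and depend only on $i$ modulo $p_{2r}$, so only finitely many elements occur in total. By the definition of the direct limit, the following therefore holds for all sufficiently large $i$. Every element of the kernel is represented by a map $M_{2r}^{i+1}\to X_0$ that becomes null-homotopic in $X_e$.

Choose such a representative of $\tilde y$, and let $\beta$ be its restriction to the bottom cell. Then $\beta$ is a 3-torsion element with $\ell(\beta)=y$ and $E^{2e}\beta=0$.

The image of $y$ in $V_i(X_{e-1})$ is non-zero, whereas the map $V_i(X_{-1})\to V_i(X_{e-1})$ is zero. Applying $\ell$, we see that $E^{2e-2}\beta$ is not the $2e$-fold suspension of a 3-torsion element of $\pi_{N-2}(S^{2k-1})$. In particular, it is non-zero.

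Taking 3-primary components, the second statement of Theorem B.1(b) now gives property (a). Its first statement gives $E^{2e-1}\beta\ne0$, which completes property (b). ∎
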